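# A short proof of the approximation scheme for minimizing a product of two affine functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Kern and Woeginger showed that the problem of minimizing $(a^{\mathrm T}x+\gamma)(b^{\mathrm T}x+\delta)$ over a rational polyhedron has a fully polynomial time approximation scheme (FPTAS), and that it can be solved exactly in polynomial time if the minimum is not positive. We derive both statements from linear programming and one form of the arithmetic-geometric mean inequality. The same argument covers minimum weight product problems with non-negative weights, provided that the underlying minimum weight problem is polynomially solvable.

**Keywords** Multiplicative programming · Approximation scheme · Weighted sums

**Mathematics Subject Classification** 90C20 · 90C26 · 90C27

## 1 Introduction

A single negative eigenvalue suffices to make linearly constrained quadratic minimization NP-hard [12]. This note concerns the special case

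$$z^*=\inf\{(a^{\mathrm T}x+\gamma)(b^{\mathrm T}x+\delta)\mid x\in\mathbb R^n,\ Ax\le d\} \tag{1.1}$$

with rational data, which remains NP-hard when both factors are positive on the feasible region [8]. We give a short proof of the main result of Kern and Woeginger [6], stated here so as to include infeasible and unbounded instances.

**Theorem 1.1** *There is an algorithm that, given (1.1) and a rational $\varepsilon\in(0,1]$, runs in time polynomial in the input size and $1/\varepsilon$, and either reports correctly that (1.1) is infeasible or that $z^*=-\infty$, or returns a feasible point whose objective value $z$ satisfies*

$$z^*\le z\le z^*+\varepsilon\max\{z^*,0\}. \tag{1.2}$$

By (1.2), $z$ has the same sign as $z^*$, and $z=z^*$ if $z^*\le0$. Thus a run with $\varepsilon=1$ determines the sign of $z^*$ in polynomial time, and solves the problem exactly unless $z^*>0$.

The proof in [6] projects the feasible region into the plane, tests the dimension of the image, and then branches on the sign of $z^*$. For $z^*<0$ it combines a separation routine for a region bounded by a hyperbola, the ellipsoid method, a binary search on the objective value, a size bound from the KKT conditions, and a rounding step. For $z^*>0$ it approximates level curves by tangents within another binary search on the objective value.

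The proof in Sect. 2 needs none of these steps. It optimizes weighted sums of the two factors and compares products by a single inequality (Lemma 2.1). Bisecting the weight gives the exact part of the theorem, and letting the weight run through a geometric progression gives the approximate part. Sect. 3 draws the combinatorial consequence.

**Remark** Several ingredients have been used before. Aneja, Aggarwal and Nair [1] treat the minimum and the maximum of a product of non-negative linear functions by bicriteria linear programming. Konno and Kuno [7] use the arithmetic-geometric mean inequality to replace the product by a parametric sum. The case $\theta=1$ of Lemma 2.1 is the tangent condition for Nash's bargaining solution [10].

For non-negative factors, further approximation schemes appear in [3, 4, 9]. The shortest, due to Goyal, Genc-Kaya and Ravi [4], minimizes one factor under a varying budget on the other and then rounds to a vertex. Like [6] and the scheme for quasi-concave functions in [9], we use a geometric grid of weighted sums, so that vertices come without rounding.

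The closest predecessors of the exact part are the algorithms for two-agent markets and two-player bargaining in [2, 14]. These use binary search to locate a face of a polygon and rely on the KKT conditions. Bisection on a weight, guided by the weighted difference of two objectives, is used for discrete problems in [11].

Our contribution is the proof as a whole. All signs of $z^*$ are covered by one inequality, and the exact part ends with the best point on a segment between two vertices. No face, multiplier or optimal weight has to be computed.

## 2 The algorithm

We use one outside result, the polynomial solvability of linear programming [13, Chaps. 13, 14]. Given a rational linear program whose constraint matrix has full column rank, one can in polynomial time find an optimal vertex, or establish that the program is infeasible or unbounded.

Multiplying the constraints and the two factors by positive integers, we make all data integral. If $A$ does not have full column rank, we achieve this by substituting $x=x'-x''$ with $x',x''\ge0$. Let $C\ge1$ be an integer bounding the absolute values of the resulting data, let $n$ again denote the number of variables, and put $N:=(n+1)!\,C^{n+1}$. Note that $\log N$ is polynomial in the input size.

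For each choice of signs $\sigma,\tau\in\{1,-1\}$, let

$$u(x):=\sigma(a^{\mathrm T}x+\gamma),\qquad v(x):=\tau(b^{\mathrm T}x+\delta),\qquad P:=\{x\mid Ax\le d,\ u(x)\ge0,\ v(x)\ge0\}.$$

The four pieces $P$ cover the feasible region, and on each of them the objective equals $\sigma\tau f$, where $f:=uv$. So our task is to maximize or to minimize a product of two non-negative functions.

Fix a non-empty piece $P$. By Cramer's rule, the coordinates of a vertex $x$ of $P$ have a common denominator $k\geq 1$ such that $k$ and all numerators are at most $n!\,C^n$ in absolute value. Hence

$$u(x)=\frac ik,\quad v(x)=\frac jk\qquad\text{with integers } 0\le i,j\le N,\ \ 1\le k\le N. \tag{2.1}$$

For a weight $\lambda\ge0$, let

$$g_\lambda:=\lambda u+v,\qquad h_\lambda:=\lambda u-v.$$

**Lemma 2.1** *Let $\lambda,\theta>0$ and $x,y\in P$. If $g_\lambda(x)\le g_\lambda(y)$ and $\lambda u(y)=\theta v(y)$, then*

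$$f(x)\le\Big(1+\frac{(\theta-1)^2}{4\theta}\Big)f(y).$$

*In particular, $g_\lambda(x)\le g_\lambda(y)$ and $h_\lambda(y)=0$ imply $f(x)\le f(y)$.*

*Proof* Since $4\lambda f=g_\lambda^2-h_\lambda^2$ and $g_\lambda\ge0$ on $P$,

$$4\lambda f(x)\le g_\lambda(x)^2\le g_\lambda(y)^2=(1+\theta)^2v(y)^2=\frac{(1+\theta)^2}{\theta}\,\lambda f(y).$$

Divide by $4\lambda$. □

**Maximizing $f$.** By Lemma 2.1, a maximizer of $g_\lambda$ at which $h_\lambda$ vanishes is a maximizer of $f$, provided that $\lambda>0$. We trap such a point by bisection.

**Lemma 2.2** *In polynomial time, using $O(\log N)$ linear programs over $P$, we can find a maximizer of $f$ on $P$ or establish that $f$ is unbounded on $P$.*

*Proof* First maximize $u$ and $v$ separately. If one of the two suprema is $0$, then $f=0$ on $P$ and any vertex is optimal. If both are positive and one is infinite, then $f$ is unbounded, because $f(\frac{x+y}2)\ge\frac14u(x)v(y)$ for $x,y\in P$. So assume that both are positive and finite. Then for every $\lambda\ge0$ we can compute a vertex $x_\lambda$ maximizing $g_\lambda$.

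Start with $s=0$ and $t=2N^2$. These values satisfy

$$h_s(x_s)<0\le h_t(x_t). \tag{2.2}$$

Indeed, $h_0=-v$ is negative at every maximizer of $g_0=v$. Also, by (2.1) some vertex has $u\ge1/N$, so $g_t(x_t)\ge2N\ge2v(x_t)$, which is the second inequality. Now repeatedly replace $s$ or $t$ by $(s+t)/2$ so as to preserve (2.2), until $t-s<N^{-4}$. This takes $O(\log N)$ steps, with weights of size $O(\log N)$.

Return the best point of the segment $[x_s,x_t]$. As $f$ is a polynomial of degree at most two along the segment, it suffices to compare the endpoints and at most one rational stationary point. It remains to show that the segment contains a maximizer of $f$ on $P$.

Call $\lambda$ a *tie* if $g_\lambda(p)=g_\lambda(q)$ for two vertices $p,q$ with $u(p)\ne u(q)$. By (2.1), a tie has the form $(j'k-jk')/(ik'-i'k)$, with denominator at most $N^2$ in absolute value. Distinct ties therefore differ by at least $N^{-4}$, so there is a $\mu\in[s,t]$ such that $[s,t]\setminus\{\mu\}$ contains no tie. As $\lambda$ varies, one vertex can overtake another in the value of $g_\lambda$ only at a tie. Hence $x_s$ maximizes $g_\lambda$ for all $\lambda\in[s,\mu]$, and $x_t$ does so for all $\lambda\in[\mu,t]$. In particular, all points of $[x_s,x_t]$ maximize $g_\mu$.

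Move the pair $(\lambda,y)$ along the polygonal path

$$(s,x_s)\ \longrightarrow\ (\mu,x_s)\ \longrightarrow\ (\mu,x_t)\ \longrightarrow\ (t,x_t).$$

Throughout, $y$ lies in $[x_s,x_t]$ and maximizes $g_\lambda$. By (2.2) and continuity, $h_\lambda(y)=0$ somewhere on the path. There $\lambda>0$, since $h_0$ is negative at every maximizer of $g_0$. Lemma 2.1 now gives $f(x)\le f(y)$ for all $x\in P$. □

**Minimizing $f$.** This time the linear program supplies the point $x$ of Lemma 2.1, and $y$ is the unknown optimum. We only have to guess the ratio $v(y)/u(y)$ approximately.

**Lemma 2.3** *The function $f$ attains its minimum on $P$ at a vertex. For $0<\varepsilon\le1$, we can find a vertex $x$ with $f(x)\le(1+\varepsilon)\min_Pf$ in time polynomial in the input size and $1/\varepsilon$, using $O(\varepsilon^{-1/2}\log N)$ linear programs over $P$.*

*Proof* First minimize $u$ and $v$ separately. If one of the two minima is $0$, the vertex found is optimal. So assume $u,v>0$ on $P$, and for $\lambda>0$ let $x_\lambda$ now denote a vertex minimizing $g_\lambda$. For any $y\in P$, Lemma 2.1 with $\lambda=v(y)/u(y)$ gives $f(x_\lambda)\le f(y)$. As there are finitely many vertices, one of them, say $y^*$, minimizes $f$ on $P$. By (2.1), $v(y^*)/u(y^*)\in[1/N,N]$.

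Put $r:=\lceil\varepsilon^{-1/2}\rceil$ and return the best of the vertices $x_\lambda$ for

$$\lambda=\frac1N\Big(1+\frac1r\Big)^{\nu},\qquad \nu=0,1,\dots,2r\lceil\log_2N\rceil .$$

These weights are rationals of size polynomial in $r$ and $\log N$. The first is $1/N$, and the last is at least $N$ because $(1+1/r)^r\ge2$. So one of them satisfies $\lambda u(y^*)=\theta v(y^*)$ with $1\le\theta\le1+1/r$. For this weight, Lemma 2.1 yields

$$f(x_\lambda)\le\Big(1+\frac1{4r^2}\Big)f(y^*)\le(1+\varepsilon)f(y^*). \qquad\square$$

*Proof of Theorem 1.1* If all four pieces are empty, report infeasibility. Otherwise apply Lemma 2.2 to the non-empty pieces with $\sigma\tau=-1$, and Lemma 2.3 to those with $\sigma\tau=1$. If Lemma 2.2 finds $f$ unbounded, report $z^*=-\infty$. If not, each non-empty piece $P$ supplies a feasible point of objective value at most $z_P+\varepsilon\max\{z_P,0\}$, where $z_P$ is the minimum of the objective on $P$. Since $z^*$ is the least of the numbers $z_P$, the best of these points satisfies (1.2). □

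## 3 Minimum weight product problems

Let $D\subseteq\{0,1\}^n$ be non-empty, and suppose that we have an algorithm for the minimum weight problem

$$\min\{c^{\mathrm T}x\mid x\in D\} \tag{3.1}$$

with non-negative rational $c$. The product version asks for an $x\in D$ minimizing $(a^{\mathrm T}x)(b^{\mathrm T}x)$, where $a$ and $b$ are non-negative rational vectors. After scaling, we may take them to be integral.

**Corollary 3.1** *Let $a,b\in\mathbb Z^n_+$, $0<\varepsilon\le1$ and $N:=2+\sum_e(a_e+b_e)$. An $x\in D$ whose weight product is at most $1+\varepsilon$ times the minimum can be found by solving $O(\varepsilon^{-1/2}\log N)$ instances of (3.1) with non-negative $c$. The sizes of these instances and the remaining work are polynomial in $n$, $\log N$ and $1/\varepsilon$.*

*Proof* Run the proof of Lemma 2.3 with $P=\operatorname{conv}D$, $u(x)=a^{\mathrm T}x$ and $v(x)=b^{\mathrm T}x$. The vertices of $P$ are the points of $D$, and they satisfy (2.1) with $k=1$. The linear programs to be solved are instances of (3.1) with $c=a$, $c=b$ or $c=\lambda a+b$, where $\lambda>0$. □

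In particular, we recover the approximation schemes of [6] for paths between two given nodes, spanning trees and perfect matchings with non-negative weights. No inequality description of $\operatorname{conv}D$ is needed.

We finally note that Theorem 1.1 itself does not require the system $Ax\le d$ to be listed. Suppose that we have only a linear optimization oracle for the feasible region and a bound on the size of each inequality, this bound being counted in the input size. The bound provides $N$. By the equivalence of optimization and separation for such polyhedra [5, Chap. 6], the linear programs over the four pieces can be solved in oracle polynomial time, and Sect. 2 uses nothing else.
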